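# The Price of Overhearing: Hard Budgets for Effort-Averse Gaussian Sensors in Averaging Based Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ effort-averse sensors that measure a variable for a central planner, and suppose that each overhears some of the earlier reports before sending its own. A sensor can then save effort by leaning on what it has heard. This paper studies the least budget for which a prescribed effort and honest reporting form a Nash equilibrium. The variable and the noises are Gaussian. The sensors are identical and risk neutral, have costs that are convex in precision, and choose their efforts before transmission starts. Payments are nonnegative, and the budget must hold for every realization. For every known pattern of overhearing, the least budget is determined up to absolute constants by how accurately the sensors can *simultaneously* guess the estimate formed from their peers' reports. For a diffuse prior and a fixed precision per sensor, publishing the running average with a short lag raises the least budget from order $n$ to order $n^{3/2}$. Overhearing the $k\le n/4$ latest reports gives order $n\sqrt{1+k/\log(n/k)}$. When the sensors share only a public estimate worth $t$ measurements, the limit of the least budget per sensor is found exactly. It is the larger of the effort cost and $1+\sqrt{1+4t}$ times the marginal cost of precision.

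## I. Introduction

Crowd-sensing platforms often show their participants the very quantity that they are asked to measure. A driver who reports a travel time may already have seen the current estimate, and a wireless sensor may hear its neighbours transmit. This matters when rewards are based on agreement among the reports, since agreement can then be obtained without careful measurement.

Farokhi, Shames, and Cantoni [1] study a central planner that averages the measurements of effort-averse sensors. They show, under a curvature condition, that a quadratic penalty on the distance from the average buys a prescribed effort at its cost. The least expected budget is therefore linear in the number of sensors. Their Remark 1 rests the analysis on the sensors having no access to one another's measurements or to the planner's estimate. Further, although their model takes compensation to be nonnegative, the quadratic contract can impose arbitrarily large fines.

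This paper asks how far that result extends when the sensors overhear each other and can adjust their reports. Fines are excluded, and the budget is a cap on the total payment. In the Gaussian model of Section II, the least budget $B^*$ is shown to satisfy

$$n\lambda\Big(1+\sqrt{1+4/\Delta^2}\Big)\le B^*\le nc(1)+Cn\lambda\,(1+1/\Delta).$$

Here, $c(1)$ and $\lambda$ are the cost and the marginal cost of the prescribed precision, and $C$ is a large absolute constant. The *common error* $\Delta$ is the best achievable size of the largest weighted error when all the sensors guess the planner's estimate from what they have overheard. Shared information is thus more expensive than the same amount of scattered information. With a diffuse prior, every sensor can hear its $\log n$ predecessors and the budget remains linear. If all the later sensors hear the same $\log n$ reports, it does not. The lower bound is asymptotically attained, constant included, when the sensors share only a public estimate and the participation constraint does not bind.

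Quadratic contracts for regression were developed by Cai, Daskalakis, and Papadimitriou [2] and extended to competing buyers in [3]. Misreporting in Gaussian mean estimation is treated in [4]. These schemes allow negative payments, and the sources do not see each other's data. Sequential reports are considered in the peer-prediction method [5] and in self-resolving prediction markets [6], which establish truthful equilibria. It is known that cheap shared signals undermine peer prediction [7], and that public information crowds out costly private information [8]. To our knowledge, the least budget has not previously been characterized as a function of who hears whom.

The closest work is of two kinds. Li, Hartline, Shan, and Wu [9] and Wu [10] optimize bounded rewards for a single agent. The optimal incentive in [9] is linear in the movement of the posterior mean, which is the single-agent origin of the square roots found here. In the present problem, many sensors draw on one fund and the state is never revealed. Ottaviani and Sørensen [11] solve a Gaussian forecasting contest with a continuum of players, exogenous precision, and an observed state. The limiting contract in Proposition 4 is modelled on their equilibrium. What is added is its optimality among all contracts for buying effort, and an implementation with finitely many sensors and no ground truth.

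Two other devices are borrowed. Comparing a report with a resampled alternative is related to the penalty terms of [12], and splitting the agents at random into judges and candidates comes from impartial selection [13].

The rest of the paper is arranged as follows. Section II defines the game, and Section III proves the bounds. Section IV evaluates them for the example of [1], and Section V concludes.

## II. Problem Formulation

A central planner employs $n\ge2$ sensors, indexed by $[n]=\{1,\dots,n\}$, to estimate $x\in\mathbb R$. Sensor $i$ obtains $y_i=x+w_i$, and its effort is identified with the precision $\tau_i$ of this measurement. Units are chosen so that the prescribed precision is one. The average of honest reports then has mean squared error $1/n$.

**Assumption 1.** The variables $x\sim N(0,1/t)$ and $w_i\sim N(0,1/\tau_i)$ are independent, and $t>0$ is commonly known.

The prior includes any estimate published beforehand, so $t$ is the number of measurements that this estimate is worth. The prior is called *diffuse* if $t\le1$.

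**Assumption 2.** The available precisions form an interval in $(0,\infty)$ that contains $1$ in its interior. The monetary cost $c$ of precision is nonnegative, convex, and differentiable at $1$, with $\lambda:=c'(1)>0$.

In the notation of [1], $c(\tau)=f(\eta^{-1}(1/\tau))/\alpha$.

**Definition 1 (Overhearing Game).** The sets $S_i\subseteq\{1,\dots,i-1\}$ are commonly known. The planner announces a Borel contract $\pi:\mathbb R^n\to\mathbb R^n_{\ge0}$. The sensors privately choose their precisions and take their measurements. They then transmit in order, sensor $i$ sending $r_i=\rho_i(y_i,r_{S_i})$ for a Borel rule $\rho_i$ of its choice. Its utility is $\mathbb E\{\pi_i(r)\}-c(\tau_i)$.

Since the sensors are risk neutral, a randomized contract can be replaced by its conditional mean given the reports.

**Definition 2 (Least Budget).** A contract has *budget* $B$ if $\sum_i\pi_i(r)\le B$ for every $r$. It is *admissible* if it is a Nash equilibrium for each sensor to choose $\tau_i=1$ and report $r_i=y_i$ whatever it hears, and if each sensor has nonnegative utility at this equilibrium. The infimum of the budgets of admissible contracts is denoted by $B^*$, with $\inf\emptyset=\infty$.

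**Remark 1.** Subtracting $\mathbb E\{\pi_i\}-c(1)$ from each payment of an admissible contract preserves the incentives and reduces the expected expenditure to $nc(1)$, the optimum of [1]. Thus, an expected budget with unlimited fines hides the price of overhearing. Limited fines do not. If each fine is at most $F$ and the net expenditure never exceeds $B$, adding $F$ to every payment shows that $B+nF$ obeys Proposition 1 below.

Expectations are taken at the prescribed strategies, except that $\mathbb E_\tau$ indicates that the sensor under discussion uses precision $\tau$. The $N(0,v)$ density is $\varphi_v$, the standard normal distribution function is $\Phi$, and $\|\cdot\|_p$ is the $L^p$ norm. For $R\subseteq[n]$, let

$$m_R=\mathbb E\{x\mid y_R\}=\frac{\sum_{j\in R}y_j}{t+|R|},\qquad \nu_i=m_{[n]\setminus\{i\}}.$$

If $i\notin R$ and sensor $i$ uses precision $\tau$, then

$$y_i-m_R\sim N\Big(0,\frac1\tau+\frac1{t+|R|}\Big)\quad\text{independently of }y_R.\tag{1}$$

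Since $m_{[n]}-\nu_i=(y_i-\nu_i)/(t+n)$, bounding a maximum of squares by their sum gives

$$\big\|\max_i|\nu_i-m_{[n]}|\big\|_2\le(n-1)^{-1/2}.\tag{2}$$

**Definition 3 (Common Error).** For square-integrable functions $\xi_1,\dots,\xi_n$ of $y$, let

$$\Gamma(\xi)=\inf_e\big\|\max_i|\xi_i-e_i(y_{S_i})|\big\|_2,$$

where the guesses $e_i$ are arbitrary square-integrable functions. The *common error* is

$$\Delta=\inf\Big\{\Gamma\big((\omega_i\nu_i)_i\big):\ \omega\in\mathbb R_{\ge0}^n,\ \sum_i\omega_i=n\Big\}.$$

Note that $\Gamma$ is a seminorm, being the distance to a subspace. It does not increase when the coordinates of $\xi$ are multiplied by constants in $[-1,1]$.

## III. Compensation in the Presence of Overhearing

The lower bound is established first. It combines two deviations: changing the precision, and moving the report towards a guess based on what was overheard.

**Proposition 1 (Budget Requirement).** If $\Delta=0$, no contract with a finite budget is admissible. Otherwise,

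$$B^*\ge n\lambda\Big(1+\sqrt{1+4/\Delta^2}\Big).$$

*Proof.* Take an admissible contract with budget $B$. Put $p_i=\pi_i(y)$, $s^2=1+1/(t+n-1)$, and $U_i=(y_i-\nu_i)/s$. A deviation by sensor $i$ leaves the other reports unchanged. By (1), differentiating the conditional density of $y_i$ given $y_{-i}$ with respect to $\tau$ yields the first-order condition

$$\mathbb E\{p_i(1-U_i^2)\}=2s^2\lambda.\tag{3}$$

Next, fix a guess $e_i=e_i(y_{S_i})$ and consider the report $e_i+\theta(y_i-e_i)$. Given $y_{-i}$, it is distributed as $N(e_i+\theta(\nu_i-e_i),\theta^2s^2)$. The logarithmic derivative of this density at $\theta=1$ is $U_i^2-1+U_i(\nu_i-e_i)/s$. Differentiation under the expectation is justified because $\pi_i$ is bounded and, for $\theta$ near $1$, the derivative of the density has $L^1$ norm $O(1+|\nu_i-e_i|)$. Since $\theta=1$ is optimal, (3) gives

$$\mathbb E\{p_iU_i(\nu_i-e_i)\}=2s^3\lambda.\tag{4}$$

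Let $\omega\ge0$ sum to $n$, and put $M=\max_i\omega_i|\nu_i-e_i|$. Multiply (4) by $\omega_i$, sum over $i$, and apply the Cauchy–Schwarz inequality and (3) to obtain

$$(2s^3n\lambda)^2\le\Big(\sum_i\mathbb E\{p_iU_i^2\}\Big)\,\mathbb E\Big\{M^2\sum_ip_i\Big\}\le(B-2s^2n\lambda)\,B\,\|M\|_2^2.$$

Taking the infimum over $e$ and $\omega$, and using $s\ge1$, gives $B(B-2n\lambda)\Delta^2\ge4n^2\lambda^2$. Both claims follow. ∎

**Corollary 1.** If $d\ge1$ sensors all hear the same $k\ge0$ reports, then

$$\Delta\le\frac nd\Big((t+k)^{-1/2}+(n-1)^{-1/2}\Big).\tag{5}$$

In particular, $B^*\ge\lambda d\sqrt k$.

*Proof.* Let $R$ index the $k$ reports. Give each of the $d$ sensors the weight $n/d$ and the guess $m_R$. Then (5) follows from (2) and $\|m_{[n]}-m_R\|_2^2\le1/(t+k)$. Finally, $B^*\ge2n\lambda/\Delta$ and $k\le n-1$. ∎

The constructions must also rule out large deviations, including joint changes of the precision and the report. The next definition collects all of these in one inequality.

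**Definition 4 (Slope).** A bounded payment rule $\pi_i\ge0$ has *slope* $\ell_i\ge0$ if, for every $\tau>0$ and every reporting rule $\rho$,

$$\mathbb E_\tau\{\pi_i(\rho(y_i,y_{S_i}),y_{-i})\}\le\mathbb E\{\pi_i(y)\}+\ell_i(\tau-1).$$

Slopes are preserved linearly by nonnegative combinations of payment rules. If every payment has slope $\lambda$, the prescribed strategies form an equilibrium, because $c(\tau)\ge c(1)+\lambda(\tau-1)$.

The basic payment rule asks whether a report is closer to an estimate or to a decoy. The two are arranged so that the overheard reports cannot tell them apart.

**Proposition 2 (Decoy Test).** Let $R\neq\emptyset$, $S_i\subseteq R$, $i\notin R$, and $z=m_R$. Let $b\ge0$ be a bounded function of $y_R$. Let $z'$ be generated from $y_R$ and independent randomness, so that $(y_{S_i},z,z')$ and $(y_{S_i},z',z)$ have the same law under the measure $b\,d\mathbb P$. Pay sensor $i$ the amount $b$ if its report is closer to $z$ than to $z'$, the amount $b/2$ in a tie, and nothing otherwise. With $g=|z-z'|$, this rule has a slope

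$$\ell_i\ge\tfrac1{50}\,\mathbb E\{b\,g\,\mathbb 1_{g\le2}\}.$$

*Proof.* Write $v_\tau=1/\tau+1/(t+|R|)$. Let $I(r,z,z')\in\{0,\frac12,1\}$ be the fraction of $b$ that is paid, so that $I(r,z',z)=1-I(r,z,z')$. By (1) and the assumed symmetry, the expected payment under $(\tau,\rho)$ is

$$\frac12\,\mathbb E\Big\{b\int\big[I\,\varphi_{v_\tau}(u-z)+(1-I)\,\varphi_{v_\tau}(u-z')\big]\,du\Big\},$$

where $I=I(\rho(u,y_{S_i}),z,z')$. The integrand is at most the larger of the two densities, and the honest rule attains this. The best expected payment is therefore $\mathbb E\{b\,\Phi(g/(2\sqrt{v_\tau}))\}$.

The function $\tau\mapsto v_\tau^{-1/2}$ is concave, and $\Phi$ is concave and increasing on $[0,\infty)$. The tangent at $\tau=1$ hence gives the slope

$$\ell_i=\mathbb E\Big\{\frac{b\,g}{4v_1^{3/2}}\,\varphi_1\Big(\frac g{2\sqrt{v_1}}\Big)\Big\}.$$

It remains to note that $1\le v_1\le2$ and $\varphi_1(1)/(4\cdot2^{3/2})>1/50$. ∎

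The difficulty is now to divide one fund among $n$ tests. The stake $b$ of a sensor cannot depend on its own report, and yet the stakes must have a bounded sum. This can be achieved at the loss of only a constant factor.

**Proposition 3 (Matching Contract).** There is an absolute constant $C$ such that, for all $n$, $t$, and $(S_i)$ with $\Delta>0$,

$$B^*\le nc(1)+Cn\lambda\,(1+1/\Delta).$$

*Proof.* Set $\delta=1/640$, $K=1280$, and $\gamma=\min\{\Delta/10,\delta\}/(100K)$. The main claim is the following.

*For every $\omega\ge0$ summing to $n$, some contract with budget one has slopes satisfying $\sum_i\omega_i\ell_i\ge\gamma$.*

To see that this suffices, note that the slope vectors of contracts with budget one form a convex set. If this set missed the open set $\{\ell:\ell_i>\gamma/(2n)\ \forall i\}$, a separating hyperplane would give weights $\omega$ contradicting the claim. Hence, some contract with budget one has all its slopes above $\gamma/(2n)$. Multiplying $\pi_i$ by $\lambda/\ell_i$ and adding $c(1)$ gives an admissible contract with budget $nc(1)+2n\lambda/\gamma$. This proves the proposition with $C=2\times10^8$.

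Now fix $\omega$. The claim is proved in four steps.

*Step 1: Choosing the judges.* The set $A_0=\{i:\omega_i\ge1/2\}$ carries weight at least $n/2$, so

$$\Gamma\big((\omega_i\nu_i\mathbb 1_{i\in A_0})_i\big)\ge\Delta/2.$$

For $J\subseteq[n]$, let $z_i^J=m_{J\cup[i-1]}$ if $i\notin J$, and $z_i^J=0$ otherwise. Let $\mathbb E_J$ denote the average over a uniformly random $J$, with $y$ fixed.

For $i<n$, let $\bar d$ be the mean of $y_j-z_i^\emptyset$ over $j>i$, and put $\phi(l)=l/(t+i-1+l)$. Then $\nu_i-z_i^\emptyset=\phi(n-i)\,\bar d$. Given that $i\notin J$ and that $J$ has $l$ elements above $i$, the mean of $z_i^J-z_i^\emptyset$ is $\phi(l)\,\bar d$. Since $\frac l{n-i}\phi(n-i)\le\phi(l)\le\phi(n-i)$, there is a constant $\beta_i\in[\frac12,1]$ such that

$$2\,\mathbb E_J\{z_i^J\}-z_i^\emptyset=\beta_i(\nu_i-z_i^\emptyset).$$

This also holds for $i=n$, with $\beta_n=1$. Consequently,

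$$\nu_i=\frac2{\beta_i}\,\mathbb E_J\{z_i^J\}-\Big(\frac1{\beta_i}-1\Big)z_i^\emptyset,$$

where the coefficients are at most $4$ and $1$ in modulus. By the properties of $\Gamma$, some $J$ satisfies $\Gamma((\omega_iz_i^J\mathbb 1_{i\in A_0})_i)\ge\Delta/10$.

Fix this $J$, and write $R_i=J\cup[i-1]$ and $z_i=z_i^J$. For $A\subseteq A_0\setminus J$, let $\Gamma_A=\Gamma((\omega_iz_i\mathbb 1_{i\in A})_i)$. Then $\Gamma_{\{i\}}=\omega_i\varsigma_i$, where the constant $\varsigma_i$ is the conditional standard deviation of $z_i$ given $y_{S_i}$. Indices with $\varsigma_i=0$ do not affect $\Gamma_A$ and are discarded. Every remaining index has $R_i\ne\emptyset$, $S_i\subseteq R_i$, and $i\notin R_i$.

*Step 2: Reducing to small errors.* Suppose first that $\omega_i\varsigma_i\ge\delta$ for some remaining $i$. Pay only this sensor, using Proposition 2 with $R=R_i$ and $b=1$. Choose $z'$ so that, given $y_{S_i}$, the pair $(z_i,z')$ is Gaussian and exchangeable, and $z_i-z'$ has standard deviation $\min\{\varsigma_i,1\}$. A standard normal $Z$ has $\mathbb E\{|Z|\mathbb 1_{|Z|\le2}\}>1/2$, so

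$$\omega_i\ell_i\ge\omega_i\min\{\varsigma_i,1\}/100\ge\delta/100\ge\gamma.$$

Otherwise, deleting one index lowers $\Gamma_A$ by less than $\delta$. Deleting indices one at a time, if necessary, produces a set $A$ for which $G:=\Gamma_A$ satisfies

$$\min\{\Delta/10,\delta\}\le G\le2\delta.\tag{6}$$

All indices below range over $A$.

*Step 3: Constructing the stakes.* Apply the Hahn–Banach theorem in $L^2(\ell_\infty)$, whose dual is $L^2(\ell_1)$. It gives functions $q_i$ of $y$ such that

$$\Big\|\sum_i|q_i|\Big\|_2\le1,\qquad\mathbb E\{q_i\mid y_{S_i}\}=0,\qquad\sum_i\mathbb E\{q_i\omega_iz_i\}=G.$$

Put $\bar q_i=\mathbb E\{q_i\mid y_{R_i}\}$. The two equalities remain true for $\bar q_i$. Let $Q_i=\sum_{j\le i}|\bar q_j|$ and $Q=\sum_j|\bar q_j|$. The sets $R_i$ are nested, so $Q_i$ is a function of $y_{R_i}$, and

$$\mathbb E\{Q^2\}\le2\sum_i\mathbb E\{|\bar q_i|Q_i\}\le2\sum_i\mathbb E\{|q_i|Q_i\}\le2\|Q\|_2.$$

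Thus, $\|Q\|_2\le2$. Define

$$b_i=\min\{Q_i,K\}-\min\{Q_i-|\bar q_i|,K\}.$$

This is a function of $y_{R_i}$, and the following hold identically:

$$0\le b_i\le|\bar q_i|,\qquad\sum_ib_i\le K,\qquad\sum_i(|\bar q_i|-b_i)=(Q-K)_+.$$

Guesses with a controlled fourth moment are also needed. Let $\tilde y$ be an independent copy of $y$, and define

$$\mathcal PF(y)=\mathbb E\big\{F\big(y/\sqrt3+\sqrt{2/3}\,\tilde y\big)\mid y\big\}.$$

Nelson's hypercontractivity theorem [14] states that $\|\mathcal PF\|_4\le\|F\|_2$ for a centred Gaussian vector $y$. Choose guesses $e_i^0$ such that $M^0=\max_i\omega_i|z_i-e_i^0|$ has $\|M^0\|_2\le2G/\sqrt3$. Set

$$e_i=\sqrt3\,\mathcal Pe_i^0,\qquad X_i=\omega_i(z_i-e_i),\qquad M=\max_i|X_i|.$$

Each $e_i$ is a function of $y_{S_i}$. Since $z_i$ is linear in $y$, it equals $\sqrt3\,\mathcal Pz_i$, and so $M\le\sqrt3\,\mathcal PM^0$. Therefore, $\|M\|_4\le2G$ and

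$$\mathbb E\{QM^2\}\le8G^2.\tag{7}$$

*Step 4: Drawing the decoys.* Using only $y_{S_i}$ and fresh randomness, draw $z_i'$ from the conditional law of $z_i$ given $y_{S_i}$ under $b_i\,d\mathbb P$. The choice is arbitrary where $\mathbb E\{b_i\mid y_{S_i}\}=0$. Under $b_i\,d\mathbb P$, the variables $z_i$ and $z_i'$ are conditionally independent and identically distributed given $y_{S_i}$, so Proposition 2 applies.

Put $X_i'=\omega_i(z_i'-e_i)$, $g_i=|z_i-z_i'|$, and $L=160G$. Let $\chi_L$ denote projection onto $[-L,L]$. Both $e_i$ and $\mathbb E\{\chi_L(X_i')\mid y\}$ are functions of $y_{S_i}$, and hence are orthogonal to $\bar q_i$. It follows that

$$\begin{aligned}G&=\sum_i\mathbb E\{\bar q_i(X_i-\chi_L(X_i'))\}\\&\le\sum_i\mathbb E\{b_i|X_i-\chi_L(X_i')|\}+\mathbb E\{(Q-K)_+(M+L)\}.\end{aligned}\tag{8}$$

Use $M\le L+M^2/L$, $(Q-K)_+\le\min\{Q,Q^2/(4K)\}$, and (7). The last term of (8) is then at most

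$$2L/K+8G^2/L=3G/10.$$

On the event $\max\{|X_i|,|X_i'|\}>L$, one has $|X_i-\chi_L(X_i')|\le2(X_i^2+X_i'^2)/L$. By exchangeability and (7), these events contribute at most $4\,\mathbb E\{QM^2\}/L\le G/5$ to the sum in (8). On the complementary event, $|X_i-\chi_L(X_i')|=\omega_ig_i$, and $g_i\le2L/\omega_i\le640G\le2$ by (6). Hence,

$$\sum_i\omega_i\,\mathbb E\{b_ig_i\mathbb 1_{g_i\le2}\}\ge G/2.$$

The decoy tests with stakes $b_i/K$ have budget one. By Proposition 2 and (6), their slopes satisfy $\sum_i\omega_i\ell_i\ge G/(100K)\ge\gamma$. ∎

Since participation requires $B^*\ge nc(1)$, Propositions 1 and 3 determine $B^*$ up to absolute constants. In the next two corollaries, the implied constants depend only on $c(1)$ and $\lambda$.

Publishing the running average after every report reveals the reports themselves. Publication with a lag of $\kappa$ reports therefore corresponds to $S_i=\{j\in[n]:j<i-\kappa\}$.

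**Corollary 2 (Published Running Average).** The least budget is finite if and only if no sensor hears all the others. Suppose that this holds, that $t\le1$, and that $n\ge4$. Then $B^*=O(n^{3/2})$ for every pattern. Moreover, $B^*=\Theta(n)$ without overhearing, whereas $B^*=\Theta(n^{3/2})$ if the running average is published with any lag $1\le\kappa\le n/4$.

*Proof.* The conditional variance of $\nu_i$ given $y_{S_i}$ is

$$\sigma_i^2=\frac{n-1-|S_i|}{(t+|S_i|)(t+n-1)}.$$

If some $\sigma_i$ vanishes, placing all the weight on $i$ gives $\Delta=0$. Otherwise, $\Gamma((\omega_i\nu_i)_i)\ge\max_i\omega_i\sigma_i$ implies

$$\frac1\Delta\le\frac1n\sum_i\frac1{\sigma_i}.$$

For $t\le1$, one has $\sigma_i^2\ge\max\{n-i,1\}/n^2$, so $1/\Delta\le3\sqrt n$. Without overhearing, $\sigma_i^2\ge1/2$. Proposition 3 now gives the upper bounds.

Proposition 1 always gives $B^*\ge2n\lambda$. With lag $\kappa$, at least $n/2$ sensors hear the first $\lfloor n/4\rfloor$ reports, and Corollary 1 gives $B^*\ge\lambda n^{3/2}/6$. ∎

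At a fixed precision per sensor, the budget for a mean squared error $\epsilon$ thus grows as $\epsilon^{-3/2}$ under publication, rather than as $\epsilon^{-1}$. Local overhearing is cheaper.

**Corollary 3 (Limited Audience).** Let $t\le1$, $1\le k\le n/4$, and $1\le d\le n$. If each sensor hears at most $k$ reports and each report is heard by at most $d$ sensors, then

$$B^*=O\Big(n\sqrt{1+k/\log(en/d)}\Big).$$

If each sensor hears exactly the $k$ latest reports, or all earlier ones when there are fewer, then

$$B^*=\Theta\Big(n\sqrt{1+k/\log(n/k)}\Big).$$

In the latter case, the budget is linear in $n$ if and only if $k=O(\log n)$.

*Proof.* Let $Z_i=tx-\sum_{j\in S_i}w_j=(t+|S_i|)(x-m_{S_i})$. This variable is independent of $y_{S_i}$, and

$$\operatorname{Cov}(Z_i,Z_j)=t+|S_i\cap S_j|,\qquad\operatorname{Cov}(Z_i,\nu_i)=\frac{n-1-|S_i|}{t+n-1}\ge\frac12.$$

Set $\theta^2=\min\{1,\log(en/d)/k\}$ and $q_i=\sinh(\theta Z_i)\exp(-\theta^2\operatorname{Var}(Z_i)/2)$. Then $\mathbb E\{q_i\mid y_{S_i}\}=0$, and Gaussian integration by parts gives $\mathbb E\{q_i\nu_i\}\ge\theta/2$. Bounding $|\sinh|$ by $\cosh$ and using the convexity of the exponential,

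$$\mathbb E|q_iq_j|\le e^{\theta^2(t+|S_i\cap S_j|)}\le e\Big(1+\frac{|S_i\cap S_j|}k\cdot\frac{en}d\Big).$$

Since $\sum_j|S_i\cap S_j|\le kd$, it follows that $\|\sum_i|q_i|\|_2\le4n$. Hence, for all weights and guesses,

$$\frac{n\theta}2\le\sum_i\mathbb E\{q_i\omega_i(\nu_i-e_i)\}\le4n\,\big\|\max_i\omega_i|\nu_i-e_i|\big\|_2.$$

Thus $\Delta\ge\theta/8$, and Proposition 3 gives the first claim.

For the $k$ latest reports, take $d=k$ to obtain the upper bound. For the lower bound, divide the reports into consecutive blocks of length $\lceil k/2\rceil$. Each sensor $i>k$ hears a complete block. Give these sensors equal weights, which are at most $4/3$, and let each guess the mean of such a block.

The block means differ from $x$ by at most $2n/k$ centred Gaussian variables, each of variance at most $2/k$. Their largest modulus has $L^2$ norm $O(\sqrt{\log(n/k)/k})$. By (2) and $\|m_{[n]}-x\|_2\le n^{-1/2}$, the same bound holds for $\Delta$. Proposition 1 completes the proof. ∎

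Finally, it is shown that the constants in Proposition 1 cannot be improved. The setting is that of a new group of sensors that have all seen a previously published estimate.

**Proposition 4 (Exact Price of a Public Estimate).** Fix $t>0$, and let $S_i=\emptyset$ for all $i$. Then

$$\lim_{n\to\infty}\frac{B^*}n=\max\Big\{c(1),\ \lambda\big(1+\sqrt{1+4t}\big)\Big\}.$$

*Proof.* The lower bound follows from participation, Proposition 1, and (5) with $k=0$ and $d=n$.

For the upper bound, let $h_*=2/(1+\sqrt{1+4t})$, so that $th_*^2=1-h_*$. Fix $h\in(0,h_*)$ and put $\beta=t-(1-h)/h$. Then $\beta<(1-h)^2/h^2$, so every sufficiently small $v>0$ satisfies

$$\beta<\frac{(1-h)^2}{h^2+v}.\tag{9}$$

Fix such a $v$, and fix $D>0$. With $s^2=1+1/(t+n-1)$, define

$$t_n=1/\operatorname{Var}(\nu_i),\qquad t_n'=\frac{1-h}{hs^2},\qquad\beta_n=t_n-t_n',$$

$$\psi_n(r,z)=e^{\beta_nz^2/2}\,\varphi_v\big(z-\chi_D(hr)\big),$$

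where $\chi_D$ is projection onto $[-D,D]$. Note that $\beta_n\to\beta<1/v$. Hence, for large $n$, the functions $\psi_n$ are uniformly bounded and uniformly Lipschitz, and they vanish uniformly as $|z|\to\infty$. They converge uniformly to the function $\psi$ obtained by replacing $\beta_n$ with $\beta$.

*Step 1: Incentives.* Consider the payment $\psi_n(r_i,\nu_i)$, and put $\tilde\tau=(1/\tau+1/(t+n-1))^{-1}$. The factor $e^{\beta_nz^2/2}$ turns the density of $\nu_i$ into $\sqrt{t_n/t_n'}$ times the $N(0,1/t_n')$ density. Under this modified law, (1) shows that $\nu_i$ given $y_i$ is $N(\mu,u)$, where

$$u=1/(t_n'+\tilde\tau),\qquad\mu=\tilde\tau uy_i\sim N(0,1/t_n'-u).$$

The best expected payment is therefore $\sqrt{t_n/t_n'}\,W$, with

$$W=\mathbb E\{\varphi_{v+u}(\mu-\chi_D(\mu))\}.$$

At $\tau=1$, one has $\mu=hy_i$, so the honest report attains it.

The function $\mu\mapsto\varphi_{v+u}(\mu-\chi_D(\mu))$ is continuously differentiable, and its second derivative is $\varphi''_{v+u}(\mu-\chi_D(\mu))\mathbb 1_{|\mu|>D}$ almost everywhere. Apply the heat equation both to the kernel and to the law of $\mu$, whose variances move in opposite directions with $u$. The contributions from $|\mu|>D$ cancel, leaving $dW/du=\frac12\varphi''_{v+u}(0)\,\mathbb P(|\mu|<D)$. Thus,

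$$\frac{dW}{d\tilde\tau}=\frac{u^2\,\mathbb P(|\mu|<D)}{2\sqrt{2\pi}\,(v+u)^{3/2}}.$$

This is positive and decreasing in $\tilde\tau$, and $\tilde\tau$ is concave in $\tau$. The payment consequently has a slope $\ell_n$, given by the derivative at $\tau=1$.

As $n\to\infty$, this slope and the mean payment converge respectively to

$$\ell=\sqrt{\frac{th}{1-h}}\;\frac{h^2\,\mathbb P(|\mu|<D)}{2\sqrt{2\pi}\,(v+h)^{3/2}},\qquad p=\sqrt{\frac{th}{1-h}}\;\mathbb E\{\varphi_{v+h}(\mu-\chi_D(\mu))\},$$

where now $\mu\sim N(0,h^2/(1-h))$.

*Step 2: Expenditure given the state.* Let $\bar p=\sup_z\mathbb E\{\psi(z+w,z)\}$, where $w\sim N(0,1)$. By (9), the event $|h(z+w)|<D$ contributes at most

$$e^{\beta z^2/2}\varphi_{v+h^2}((1-h)z)\le\frac1{h\sqrt{2\pi}}.$$

The event $h(z+w)\ge D$ contributes at most

$$\varphi_v(0)\exp\Big(\frac{\beta z^2}2-\frac{(z-D)^2}{2v}-\frac{(D-hz)_+^2}{2h^2}\Big).$$

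The two subtracted terms sum to at least $(1-h)^2z^2/(2(v+h^2))$. This follows from the Cauchy–Schwarz inequality if $D\ge hz$, and from $z-D>(1-h)z>0$ otherwise. By (9), the contribution decays in $|z|$ uniformly in $D$. It also tends to zero on bounded sets as $D\to\infty$, and hence does so uniformly in $z$. The event $h(z+w)\le-D$ is symmetric.

Letting $D\to\infty$, then $v\to0$, and then $h\uparrow h_*$ gives

$$\ell\to\frac1{2\sqrt{2\pi}},\qquad p\to\frac1{h_*\sqrt{2\pi}},\qquad\limsup\bar p\le\frac1{h_*\sqrt{2\pi}}.\tag{10}$$

*Step 3: Enforcing the budget.* Keep $h,v,D$ fixed, and take $\varepsilon>0$. Let $\bar r_{-i}$ be the mean of the other reports, and compute $\nu_i$ from those reports. Let $E_i$ be the event, determined by $r_{-i}$, that

$$\sum_{j\ne i}\psi_n(r_j,\nu_i)\le n(\bar p+\varepsilon)\quad\text{and}\quad\sum_{j\ne i}|r_j-\bar r_{-i}|\le n.$$

Then $\inf_z\mathbb P(E_i\mid\nu_i=z)\to1$. Indeed, given $\nu_i=z$, the vector $(y_j)_{j\ne i}$ has the law of $(z+w_j+\zeta)_{j\ne i}$, where the $w_j$ are independent standard normals with sample mean $\bar w$, and $\zeta=tz/(n-1)-\bar w$. The second condition does not involve $z$, and its probability tends to one because $\mathbb E|w_j|<1$. For $|z|\le\sqrt n$, the first condition holds with probability tending uniformly to one, by the Lipschitz bound, the uniform convergence of $\psi_n$, and Chebyshev's inequality. For $|z|>\sqrt n$ and large $n$, it always holds.

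Now define

$$\pi_i(r)=\frac\lambda{\ell_n}\,\psi_n(r_i,\nu_i)\,\frac{\mathbb 1_{E_i}}{\mathbb P(E_i\mid\nu_i)}.$$

By (1), the last factor has conditional mean one given $(y_i,\nu_i)$, whatever the precision of sensor $i$. It changes no expected payment, so $\pi_i$ has slope $\lambda$.

To bound the expenditure, fix any $r$, and let $H$ be the set of indices for which $E_i$ holds. If $|H|\le1$, the expenditure is $O(1)$. Otherwise, choose $k\in H$, and choose $i\in H\setminus\{k\}$ whose report is nearest to $\bar r_{-k}$. The second condition in $E_k$ gives

$$\sum_{j\in H\setminus\{k\}}|\nu_j-\nu_i|=\sum_{j\in H\setminus\{k\}}\frac{|r_j-r_i|}{t+n-1}\le4.$$

The first condition in $E_i$ and the Lipschitz bound then give $\sum_{j\in H}\psi_n(r_j,\nu_j)\le n(\bar p+\varepsilon)+O(1)$, uniformly in $r$.

The contract thus has budget $n(\lambda(\bar p+\varepsilon)/\ell+o(1))$, and its mean payment to each sensor tends to $\lambda p/\ell$. Adding the constant $(c(1)-\mathbb E\{\pi_i\})_+$ to each payment makes it admissible. Consequently,

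$$\limsup_{n\to\infty}\frac{B^*}n\le\frac{\lambda(\bar p+\varepsilon)}\ell+\Big(c(1)-\frac{\lambda p}\ell\Big)_+.$$

Let $\varepsilon\to0$ and use (10). The right side has limit superior at most $\max\{c(1),2\lambda/h_*\}$, as required. ∎

## IV. Numerical Example

Take the travel-time example of [1], in which $f(a)=e^a$, $\eta(a)=1/(1+a)$, and $\alpha=1$. Suppose that the noise is Gaussian and that the planner prescribes the effort $a=1$. In the present units, $c(\tau)=e^{2\tau-1}$ for $\tau\ge1/2$, so $c(1)=e$ and $\lambda=2e$. The optimal expected budget in [1] is $ne$.

Suppose first that the sensors have all seen an estimate worth $t$ measurements, but hear no new reports. The table gives the least budget as a multiple of $ne$. The first row uses Proposition 1 and (5), and the second uses Proposition 4.

| $t$ | 2 | 20 | 110 | 2550 |
|---|---|---|---|---|
| Lower bound for $n=10001$ | 7.9 | 19.2 | 40.0 | 136.2 |
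| Exact limit as $n\to\infty$ | 8 | 20 | 44 | 204 |

Suppose instead that the prior is diffuse, that $n=10001$, and that the running average is published with a lag of one report. Then $7500$ sensors hear the first $2500$ reports. Proposition 1 and (5) give $B^*\ge10^6e$, which is about one hundred times the total cost of the effort.

## V. Conclusions and Future Work

For identical Gaussian sensors with convex costs of precision, nonnegative payments, and a hard budget, the price of overhearing is governed by the common error. This quantity determines the least budget up to absolute constants for every known pattern. It also yields the exact limiting budget when the sensors share a public estimate. With a diffuse prior, the linear growth found in [1] survives the overhearing of logarithmically many predecessors, but not publication of the running average with a short lag.

The contracts make the prescribed behaviour a Nash equilibrium, and do not exclude other equilibria. The constant in Proposition 3 has not been optimized, and the leading constant for the running average remains open. Non-Gaussian noise and patterns unknown to the planner are natural further directions.
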